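# Order-Optimal Nonadaptive Sampling for Spherical Field Measurements with an Unknown Probe

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal recorded in a spherical scan is a Wigner $D$-function series whose coefficients are products of source coefficients and probe response constants. We determine, up to constant factors, how many point measurements are needed to recover this series when both factors are unknown. Positions are chosen in advance, the noise is arbitrary at a fixed small root-mean-square level, and each field must be recovered to a fixed accuracy with probability $0.9$. For a large band-limit $L$, a source with $k$ azimuthal orders and a probe with $\nu$ orders require $\Theta(L\min(k\nu,L)\ln L)$ measurements. The lower bound holds for all positions and all decoders. The upper bound is attained by convex optimization from random samples of the Nyquist grid. Thus, for $k\nu\le L$, the on-grid bound of Valdez, Yuffa, and Wakin can be improved only in its logarithmic factor, although these fields have just $O(L(k+\nu))$ parameters. For larger $k\nu$ the measurement number stops growing: $O(L^2\ln L)$ samples recover all $\Theta(L^3)$ coefficients with no sparsity assumption. We also determine the measurement number for sparse fields whose source has an unknown orientation.

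## I. Introduction

Loudspeakers, transducer arrays, and antennas are characterized by moving a probe over an enclosing sphere. A probe of finite size responds to its orientation as well as its position, so the recorded field is a function on the rotation group $\mathrm{SO}(3)$. At band-limit $L$ it is a series of $N_D\asymp L^3$ Wigner $D$-functions. Classical probe correction uses a known probe response to work with about $L^2$ measurements [2, 3]. When the response is unknown [4], one can instead use a sampling theorem on $\mathrm{SO}(3)$, at a cost of about $L^3$ measurements [5].

Compressive Sampling (CS) lowers this cost for sparse series. Valdez, Yuffa, and Wakin [1] extend the series to the torus $\mathbb T^3$ and minimize the $\ell_1$ norm of its Fourier coefficients. Their method needs no knowledge of the probe to recover the series, and it uses only positions on the equiangular Nyquist grid. If $n_{m\mu}$ pairs of azimuthal orders are active, it succeeds with

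$$M\ge C\,L\,n_{m\mu}\ln^4L \tag{1}$$

random samples. In particular, $CLs_D\ln^4L$ samples suffice for $s_D$ nonzero coefficients.

A source with $k$ orders and a probe with $\nu$ orders can activate $k\nu$ pairs, yet together they have only $O(L(k+\nu))$ parameters. This paper determines how much of that difference can be saved.

### A. Contributions and Relation to Other Work

We prove matching upper and lower bounds for fields with this product structure. The main construction is a family of fields, each produced by one source and one probe, that concentrate on a set of volume about $1/(Lk\nu)$ when $k\nu\le L$. We know of no earlier lower bound of this kind, and of no earlier guarantee below order $L^3$ for a general source with a general unknown probe.

For sparse series, Bangun, Behboodi, and Mathar [6] show that $CL^{1/2}s_D\ln^4L$ off-grid samples suffice. Like (1), this gives no saving when the source and probe have full spectra. Paulus and Eibert [4] formulate and test convex and nonconvex methods for unknown probes. Ling and Strohmer [7] analyze self-calibration for other measurement models.

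Our upper bounds adapt methods of low-rank matrix recovery. Gross [8] recovers a fixed $d\times d$ matrix of rank $r$ from $O(rd\ln d)$ coefficients in a unitary operator basis, and gives a lower bound for the Pauli basis. Liu [9] and Junge and Lee [10] give uniform guarantees. Our block-diagonal coefficient matrix has $d=(L+1)^2$ and rank up to $L+1$, so the count $rd$ is again of order $L^3$. We instead weight each rank by the size of its own block, as in Meshulam's uncertainty inequality [11]. We must also correct for the fact that Wigner $D$-functions are not orthogonal on the grid.

Several other tools are borrowed. The dual certificate is built by Gross's golfing scheme, with unequal batches as in [12]. Adding a Euclidean term to the objective is related to [13]. The uniform guarantee combines a level-set argument in the manner of Haviv and Regev [14] with matrix multiplicative weights [15]. The phase used in our construction is the standard semiclassical phase of the Wigner $d$-function; see [16].

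### B. Outline of Results

The main result, Theorem 9, is summarized below. The last column concerns nonadaptive sampling, large $L$, fixed noise level and accuracy, and success probability $0.9$ for each field (Definition 2).

| Source and probe | Sufficient by earlier work | Necessary and sufficient order |
|---|---|---|
| Arbitrary | $L^3$ [5] | $L^2\ln L$ |
| $k$ and $\nu$ azimuthal orders | $Lk\nu\ln^4L$ [1] | $L\min(k\nu,L)\ln L$ |
| $s_D$-sparse after an unknown rotation of the source | $L^{3/2}s_D\ln^4L$ [6] | $L\min(s_D,L)\ln L$ |

The last entry of the middle column applies [6] at sparsity $(2L+1)s_D$. The earlier guarantees give one pattern for all fields at once. In that stronger sense we show that $O(L^2\ln^3L)$ grid samples suffice for every source and probe (Theorem 8).

### C. Structure of this Paper

Section II defines the problem and collects known tools. Section III gives the recovery guarantees and the main theorem. Section IV constructs the examples that prove the lower bounds, and Section V concludes. Four lemmas are proved in the appendices.

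### D. Notation

We write $\mathrm i=\sqrt{-1}$ and $L=n_{\max}\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $^H$ is the Hermitian conjugate. Rotations about the $z$ and $y$ axes are $Z(\cdot)$ and $Y(\cdot)$, and $(\alpha,\beta,\gamma)$ denotes $g=Z(\alpha)Y(\beta)Z(\gamma)$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Haar probability measure on $\mathrm{SO}(3)$. For a finite list $\Omega$ of positions,

$$\langle f,h\rangle_\Omega=\frac1{|\Omega|}\sum_{g\in\Omega}f(g)\overline{h(g)},\qquad \|f\|_\Omega^2=\langle f,f\rangle_\Omega .$$

The same norm is used for data vectors indexed by $\Omega$.

## II. Background

### A. Spherical Field Measurements with an Unknown Probe

Let $\mathcal H$ be the space of fields

$$w(g)=\sum_{n=0}^L\sum_{m,\mu=-n}^n a_n^{m\mu}D_n^{\mu m}(g)=\sum_{n=0}^L\operatorname{tr}\big(a_nD_n(g)\big),$$

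where $D_n^{\mu m}=e^{-\mathrm i\mu\alpha}d_n^{\mu m}(\beta)e^{-\mathrm im\gamma}$ as in [1, 17]. Each $D_n$ is a unitary representation, and the functions $\sqrt{2n+1}\,D_n^{\mu m}$ are orthonormal for Haar measure.

Every $w\in\mathcal H$ is a trigonometric polynomial on $\mathbb T^3$ of degree at most $L$ in each angle. Let $b$ be its vector of Fourier coefficients. Let $\Gamma\subset\mathbb T^3$ be the Nyquist grid of [1], with $2L+2$ equispaced values of each angle. Then $\|w\|_\Gamma=\|b\|_2$, which is the error norm used in [1]. Haar measure has density $\frac\pi2|\sin\beta|$ on $\mathbb T^3$, so

$$\|w\|^2\le\tfrac\pi2\|w\|_\Gamma^2. \tag{2}$$

For a source with coefficients $A_n^m$ and a probe with response constants $C_n^\mu$, the measured coefficients are [1, 3]

$$a_n^{m\mu}=A_n^mC_n^\mu. \tag{3}$$

We allow arbitrary complex factors. The goal is to recover $w$. In each degree with $a_n\ne0$, this determines the two factors up to one reciprocal scaling, which the data cannot resolve.

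**Definition 1** (Field Classes). A *product field* is a field of the form (3).

- For $1\le k,\nu\le2L+1$, the class $\mathcal P_{k,\nu}$ consists of the product fields that use at most $k$ values of $m$ and at most $\nu$ values of $\mu$. These values are not known in advance.
- For $s_D\ge1$, the class $\mathcal R_{s_D}$ consists of the fields $g\mapsto w(gg_0)$, where $g_0\in\mathrm{SO}(3)$ and $w$ is a product field with at most $s_D$ nonzero coefficients.

Thus $\mathcal P_{2L+1,2L+1}$ contains every product field. The translation by $g_0$ replaces $A_n$ by $D_n(g_0)A_n$, so it rotates the source and preserves (3).

### B. Compressive Sampling Preliminaries

**Definition 2** (Measurement Number). A *scheme* consists of a random list $\Omega$ of $M$ positions in $\mathrm{SO}(3)$, whose law does not depend on the field, and a Borel decoder $(\Omega,y)\mapsto\widehat w\in\mathcal H$. It is *$\delta$-robust* on a class $\mathcal W$ if, for each $w\in\mathcal W$ with $\|w\|_\Gamma\le1$, the following holds with probability at least $0.9$:

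$$\|\widehat w-w\|_\Gamma\le\tfrac1{10}\quad\text{for all data }y\text{ with }\|y-w\|_\Omega\le\delta. \tag{4}$$

The least $M$ for which such a scheme exists is $M_\delta(\mathcal W)$.

Writing $\|a_n\|_*$ for the sum of the singular values of $a_n$, define

$$\|w\|_*=\sum_n\|a_n\|_*,\qquad s(w)=\sum_n(2n+1)\operatorname{rank}a_n .$$

Every product field has $s(w)\le(L+1)^2$. Unitarity of $D_n(g)$ and the Cauchy–Schwarz inequality give

$$\|w\|_\infty\le\|w\|_*\le\sqrt{s(w)}\,\|w\|. \tag{5}$$

Suppose $s(w)\le s$, and let $a_n=U_n\Sigma_nV_n^H$ be reduced singular value decompositions. For $h\in\mathcal H$ with blocks $h_n$, let $h_\perp$ have blocks $(I-U_nU_n^H)h_n(I-V_nV_n^H)$, and put $h_T=h-h_\perp$. The map $h\mapsto h_T$ is the Haar-orthogonal projection onto a subspace $T$, and $s(h_T)\le2s$. Let $w^\sharp\in T$ have blocks $(2n+1)U_nV_n^H$. The standard facts about the nuclear norm [8], applied to each block, are

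$$\begin{gathered}\|w^\sharp\|^2\le s,\qquad\langle w,w^\sharp\rangle=\|w\|_*,\\ \|z\|_*\ge\operatorname{Re}\langle z,w^\sharp\rangle+\|z_\perp\|_*,\qquad\|w+z_\perp\|_*=\|w\|_*+\|z_\perp\|_*\quad(z\in\mathcal H).\end{gathered} \tag{6}$$

**Theorem 3** (Matrix Concentration [18, Chs. 5 and 6]). Let $\overline X$ be the mean of $M$ independent copies of a random $d\times d$ matrix $X$ with $\|X\|_{\rm op}\le B$.

(a) If $\|\mathbb EXX^H\|_{\rm op}\le V$ and $\|\mathbb EX^HX\|_{\rm op}\le V$, then

$$\mathbb E\|\overline X-\mathbb EX\|_{\rm op}\le C\sqrt{V\ln(2d)/M}+CB\ln(2d)/M .$$

(b) If $X\succeq0$ and $\mathbb EX=I$, then $\overline X\succeq I/2$ with probability at least $1-de^{-M/(8B)}$.

## III. On-Grid Compressive Sampling with an Unknown Probe

In Lemma 5 through Theorem 8, $1\le s\le|\Gamma|$, and $\Omega$ consists of $M$ independent uniform draws from $\Gamma$. The first lemma makes up for the lack of orthogonality on the grid without losing a logarithm.

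**Lemma 4** (Haar Inner Products on the Grid). There is a linear map $q\mapsto\widetilde q$ from $\mathcal H$ to functions on $\Gamma$ such that, for all $h,q\in\mathcal H$,

$$\langle h,q\rangle=\langle h,\widetilde q\rangle_\Gamma,\qquad\|\widetilde q\|_\Gamma\le C\|q\|,\qquad\|\widetilde q\|_\infty\le C\|q\|_\infty .$$

*Proof:* See Appendix A.

**Lemma 5** (Dual Certificate). Fix $w\in\mathcal H$ with $s(w)\le s$ and $\|w\|_\Gamma=1$. Put $f_0=\widetilde{w^\sharp}+\sqrt s\,w$. If $M\ge Cs\ln L$, then with probability at least $0.9$,

$$|\langle h,f_0\rangle_\Gamma|\le C\sqrt s\,\|h\|_\Omega+\tfrac12\|h_\perp\|_*\quad\text{for all }h\in\mathcal H .$$

*Proof:* See Appendix B.

**Theorem 6** (Recovery of a Fixed Field). Fix $w\in\mathcal H$ with $s(w)\le s$, and let $M\ge Cs\ln L$. With probability at least $0.9$ the following holds for all $\epsilon\ge0$ and all $y$ with $\|y-w\|_\Omega\le\epsilon$. Every solution $\widehat w$ of

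$$\min_{z\in\mathcal H}\ \|z\|_*+\sqrt s\,\|z\|_\Gamma\quad\text{subject to}\quad\|z-y\|_\Omega\le\epsilon \tag{7}$$

satisfies $\|\widehat w-w\|_\Gamma\le C\sqrt{\epsilon\|w\|_\Gamma}$. In particular, recovery from exact data is exact.

The same statement holds with $s(w)$ replaced by the number of nonzero Fourier coefficients of $w$, and $\|z\|_*$ replaced by the $\ell_1$ norm of the Fourier coefficients of $z$.

*Proof:* If $w=0$ then $\widehat w=0$. Otherwise rescale so that $\|w\|_\Gamma=1$. Let $F$ be the objective in (7), and put

$$h=\widehat w-w,\qquad\lambda=\|\widehat w\|_\Gamma,\qquad\Delta=\lambda-\operatorname{Re}\langle\widehat w,w\rangle_\Gamma\ge0 .$$

By (2), (5), and (6), we have $F(w)=\langle w,f_0\rangle_\Gamma\in[\sqrt s,3\sqrt s]$ and

$$F(\widehat w)\ge\operatorname{Re}\langle\widehat w,f_0\rangle_\Gamma+\|h_\perp\|_*+\sqrt s\,\Delta .$$

Since $F(\widehat w)\le F(w)$, we get $\lambda\le3$. Since also $\|h\|_\Omega\le2\epsilon$, Lemma 5 gives

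$$\|h_\perp\|_*+\sqrt s\,\Delta\le|\langle h,f_0\rangle_\Gamma|\le C\sqrt s\,\epsilon+\tfrac12\|h_\perp\|_* .$$

Hence $\Delta\le C\epsilon$ and $|\langle h,f_0\rangle_\Gamma|\le C\sqrt s\,\epsilon$.

Write $h=p+(\lambda-1)w$ with $p=\widehat w-\lambda w$. Then $\|p\|_\Gamma^2=2\lambda\Delta\le C\epsilon$. Pairing this decomposition with $f_0$ and using $\|f_0\|_\Gamma\le C\sqrt s$ gives $|\lambda-1|\le C(\epsilon+\sqrt\epsilon)$. Therefore $\|h\|_\Gamma\le\min\{4,C(\epsilon+\sqrt\epsilon)\}\le C\sqrt\epsilon$.

For the Fourier version, apply this proof and that of Lemma 5 on the group $\mathbb T^3$, to trigonometric polynomials of degree at most $L$ in each angle. All blocks then have size one, the Haar and grid inner products agree, and $\widetilde q=q$. Restricting the minimization to $\mathcal H$ is harmless, because we used only that $\widehat w$ is feasible and $F(\widehat w)\le F(w)$. $\blacksquare$

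Two more logarithmic factors give one pattern for all fields, with an error bound linear in the noise.

**Lemma 7** (Uniform Sampling Inequality). If $M\ge Cs\ln^3L$, then with probability at least $1-L^{-\ln L}$,

$$\|h\|_\Gamma\le7\|h\|_\Omega+\frac{\|h\|_*}{8\sqrt s}\quad\text{for all }h\in\mathcal H .$$

*Proof:* See Appendix C.

**Theorem 8** (One Pattern for All Fields). Let $M\ge Cs\ln^3L$. With probability at least $1-L^{-\ln L}$ the following holds for all $w\in\mathcal H$, $\epsilon\ge0$, and $y$ with $\|y-w\|_\Omega\le\epsilon$. Every minimizer $\widehat w\in\mathcal H$ of $\|z\|_*$ subject to $\|z-y\|_\Omega\le\epsilon$ satisfies

$$\|\widehat w-w\|_\Gamma\le28\epsilon+\frac{\sigma}{\sqrt s},\qquad\sigma=\min_{s(w_0)\le s}\|w-w_0\|_* .$$

For $s=(L+1)^2$, every product field has $\sigma=0$.

*Proof:* Put $h=\widehat w-w$, and define $T$ from a minimizing $w_0$. The inequality $\|w+h\|_*\le\|w\|_*$ and (6) give $\|h_\perp\|_*\le\|h_T\|_*+2\sigma$. By (5) and (2),

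$$\|h\|_*\le2\sqrt{2s}\,\|h\|+2\sigma\le4\sqrt s\,\|h\|_\Gamma+2\sigma .$$

Insert this and $\|h\|_\Omega\le2\epsilon$ into Lemma 7. $\blacksquare$

The main result says that, on the classes of Definition 1, no scheme improves on the order of Theorem 6.

**Theorem 9** (Optimal Measurement Numbers). There is an absolute $\delta_0\in(0,\frac12]$ with the following property. Let $0<\delta\le\delta_0$, $L\ge C\delta^{-2}$, and $c_\delta=c\,\delta^6/\ln(1/\delta)$. Then for all $1\le k,\nu\le2L+1$ and $s_D\ge1$,

$$c_\delta\,L\min(k\nu,L)\ln L\ \le\ M_\delta(\mathcal P_{k,\nu})\ \le\ C\,L\min(k\nu,L)\ln L, \tag{8}$$

$$c_\delta\,L\min(s_D,L)\ln L\ \le\ M_\delta(\mathcal R_{s_D})\ \le\ C\,L\min(s_D,L)\ln L. \tag{9}$$

The upper bounds are attained by uniform sampling from $\Gamma$ and the convex programs of Theorem 6.

*Proof:* A field in $\mathcal P_{k,\nu}$ has at most $(2L+1)k\nu$ nonzero Fourier coefficients, and it has $s(w)\le(L+1)^2$. Use the version of Theorem 6 with the smaller parameter. A field in $\mathcal R_{s_D}$ has at most $\min(s_D,L+1)$ nonzero blocks, each of rank one, so $s(w)\le(2L+1)\min(s_D,L+1)$. In both cases the error is at most $C\sqrt\delta$, which is at most $1/10$ if $\delta_0$ is small. The lower bounds are proved in Sections IV B and IV C. $\blacksquare$

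**Remark 10.** For $k\nu\le L$, the bound (1) exceeds the optimal order by only $\ln^3L$. For $k\nu>L$ it exceeds it by $(k\nu/L)\ln^3L$. At $k=\nu=\lceil\sqrt L\rceil$ the fields have $O(L^{3/2})$ parameters, yet they need the same order of measurements as arbitrary product fields.

**Remark 11.** The worst-case bound of [1] scales as $N_D^{1/3}s_D$, while the off-grid bound of [6] scales as $N_D^{1/6}s_D$. By (9), for $s_D\le L$ the exponent $1/3$ is the correct one, on or off the grid, once the orientation of the source is unknown.

**Remark 12.** The theorem in [1] is stated for entrywise bounded noise, but its restricted isometry proof covers all noise of the same root-mean-square size. Our lower bounds are for this larger noise class. They make no claim about exact data or independent random noise.

## IV. Examples and Lower Bounds

### A. Fields Hidden in a Small Set

Suppose that many well-separated fields concentrate on the same small set. A robust scheme must then place enough samples in that set to tell them apart. Moving the set at random turns this into a bound on the total number of samples.

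**Lemma 13** (Hidden Fields). Let $0<\delta\le\frac12$, $p>0$, $K_0\ge1$, and $J\ge3$. Let $\xi$ be a random parameter that determines a set $\mathcal B_\xi\subset\mathrm{SO}(3)$ and fields $w_{\xi,1},\dots,w_{\xi,J}\in\mathcal W$ whose pairwise $\|\cdot\|_\Gamma$-distances exceed $1/5$. Suppose that, for every $t$ and every $g\in\mathrm{SO}(3)$,

$$\begin{gathered}\Pr(\|w_{\xi,t}\|_\Gamma>1)\le\tfrac1{10},\qquad\Pr(g\in\mathcal B_\xi)\le p,\\ \mathbb E|w_{\xi,t}(g)|^2\le K_0,\qquad\mathbb E\big[|w_{\xi,t}(g)|^2\,\mathbf 1_{g\notin\mathcal B_\xi}\big]\le\delta^2/40 .\end{gathered}$$

Then

$$M_\delta(\mathcal W)\ge\frac{\ln(J/2)}{20\,p\,\ln(14\sqrt{K_0}/\delta)} .$$

*Proof:* Take a $\delta$-robust scheme. Draw $\Omega$, $\xi$, and a uniform index $t$ independently, and write $w=w_{\xi,t}$. The event that $\|w\|_\Gamma\le1$ and (4) holds fails with probability at most $2/10$. By Markov's inequality, each of

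$$\#\{g\in\Omega:g\in\mathcal B_\xi\}\le10Mp,\qquad\|w\|_\Omega^2\le10K_0,\qquad\|w\mathbf 1_{\mathcal B_\xi^c}\|_\Omega\le\delta/2$$

fails with probability at most $1/10$. Here positions are counted with multiplicity. We may therefore fix $\Omega$ and $\xi$ so that all these properties hold for at least $J/2$ indices $t$.

For those indices, the data vectors of $w_{\xi,t}\mathbf 1_{\mathcal B_\xi}$ lie in a ball of radius $\sqrt{10K_0}$ in a space of real dimension at most $20Mp$. This ball is covered by at most $(14\sqrt{K_0}/\delta)^{20Mp}$ balls of radius $\delta/2$.

If two of the vectors shared a small ball, its center $y$ would be within $\delta$ of the full data vectors of both fields. By (4), the two fields would then be within $1/5$ of each other, a contradiction. Hence $J/2\le(14\sqrt{K_0}/\delta)^{20Mp}$. $\blacksquare$

### B. A Source and Probe with Few Azimuthal Orders

The next lemma concentrates a field in all three Euler angles at once while keeping the product form (3).

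**Lemma 14** (Concentrated Product Fields). There is an absolute $c_0\in(0,\pi/8]$ such that the following holds for $L\ge C$. Let $I,K\subset[-c_0L,c_0L]$ consist of $\nu$ and $k$ consecutive integers, respectively, with $k\nu\le L$. Let $|\beta_0-\pi/2|\le c_0$. Then there is a product field $w$, depending continuously on $\beta_0$ and using only $\mu\in I$ and $m\in K$, such that $\|w\|_\Gamma=1$ and

$$\begin{gathered}\|(\cos\beta-\cos\beta_0)^2w\|\le C/L^2,\\ \|(e^{-\mathrm i\alpha}\sin\beta-\sin\beta_0)w\|\le C/\nu,\qquad\|(e^{-\mathrm i\gamma}\sin\beta-\sin\beta_0)w\|\le C/k .\end{gathered} \tag{10}$$

The three functions inside these norms belong to $\mathcal H$.

*Proof:* See Appendix D.

*Proof of the lower bound in (8):* Put $k'=\min(k,\lfloor c_0L\rfloor)$ and $\nu'=\min(\nu,\lfloor c_0L/k'\rfloor)$. Then $c\min(k\nu,L)\le k'\nu'\le c_0L$ and $\mathcal P_{k',\nu'}\subset\mathcal P_{k,\nu}$. We may therefore assume $k\nu\le c_0L$.

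The square $\{1,\dots,\lfloor c_0L\rfloor\}^2$ contains

$$J=\lfloor c_0L/\nu\rfloor\lfloor c_0L/k\rfloor\ge c_0L/4$$

disjoint rectangles $I\times K$ of size $\nu\times k$. Let $\xi=(\alpha_0,\beta_0,\gamma_0)$ be uniform, with $\alpha_0,\gamma_0\in[0,2\pi)$ and $|\beta_0-\pi/2|\le c_0$. For rectangle $t$, take $w$ from Lemma 14 and put

$$w_{\xi,t}(\alpha,\beta,\gamma)=w(\alpha-\alpha_0,\beta,\gamma-\gamma_0).$$

These fields lie in $\mathcal P_{k,\nu}$, and for each $\xi$ they are orthonormal on $\Gamma$. For $1\le R\le\pi L/8$, let

$$\mathcal B_\xi=\{|\alpha-\alpha_0|\le R/\nu,\ \ |\beta-\beta_0|\le R/L,\ \ |\gamma-\gamma_0|\le R/k\},$$

where $\beta\in[0,\pi]$ and the other two angles are compared modulo $2\pi$. Then $\Pr(g\in\mathcal B_\xi)\le p:=CR^3/(Lk\nu)$.

It remains to bound the two expectations in Lemma 13 at every position, including the poles. For $h\in\mathcal H$, let $\mathcal M_h(\beta)$ be the mean of $|h|^2$ over $\alpha$ and $\gamma$. Then

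$$\mathcal M_h(\beta)\le(L+1)^2\|h\|^2,\qquad\sin^2\!\beta\;\mathcal M_h(\beta)\le(2L+3)\|h\|^2. \tag{11}$$

Both bounds can be checked for each pair $(m,\mu)$ separately. The first is Cauchy–Schwarz in $n$, with $|d_n^{\mu m}|\le1$. For the second, $h\sin\beta$ has degree at most $L+1$ in $\beta$. Its squared modulus is thus at most $2L+3$ times its mean over $\beta$, and $\sin^2\beta\le\frac\pi2|\sin\beta|$.

Since $|\cos\beta-\cos\beta_0|\ge c|\beta-\beta_0|$, the bounds (2), (10), and (11) give

$$\mathcal M_w(\beta)\le\begin{cases}CL\min\{1,(L|\beta-\beta_0|)^{-4}\},&|\beta-\pi/2|\le\pi/4,\\ CL^{-2},&\text{otherwise.}\end{cases}$$

Averaging over $\beta_0$ gives $\mathbb E|w_{\xi,t}(g)|^2\le C$. The event $|\beta-\beta_0|>R/L$ contributes at most $C(R^{-3}+L^{-2})$ to this expectation.

Now fix $\beta_0$ with $|\beta-\beta_0|\le R/L$. For $|\alpha'|\le\pi$,

$$|e^{-\mathrm i\alpha'}\sin\beta-\sin\beta_0|^2\ge4\sin\beta\sin\beta_0\sin^2(\alpha'/2)\ge c\,\alpha'^2 .$$

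By (10) and (11), the event $|\alpha-\alpha_0|>R/\nu$ contributes at most $C(\nu/R)^2L\nu^{-2}=CL/R^2$ to the mean over $\alpha_0,\gamma_0$. The same holds for the event $|\gamma-\gamma_0|>R/k$. Such values of $\beta_0$ have probability at most $CR/L$. Altogether,

$$\mathbb E\big[|w_{\xi,t}(g)|^2\,\mathbf 1_{g\notin\mathcal B_\xi}\big]\le C/R+C/L^2 .$$

This is at most $\delta^2/40$ when $R$ is a large multiple of $\delta^{-2}$ and $L\ge C\delta^{-2}$. Lemma 13 gives $M_\delta(\mathcal P_{k,\nu})\ge c_\delta Lk\nu\ln L$. $\blacksquare$

**Remark 15.** The factor $L\min(k\nu,L)$ remains necessary if the active orders are the lowest ones and the decoder is told the probe, provided the pattern is chosen without knowing the probe. To see this, use a single rectangle centered at the origin, and let the $J=4$ hidden fields be the multiples of one field by $1,\mathrm i,-1,-\mathrm i$. They share a probe, which is determined by $\xi$. The proof of Lemma 13 fixes $\xi$ before comparing outputs, so it applies to decoders that know $\xi$. It gives $M\ge c_\delta L\min(k\nu,L)$.

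### C. A Sparse Source of Unknown Orientation

*Proof of the lower bound in (9):* Put $\ell=\min(s_D,\lfloor L/2\rfloor)$ and $x=\sin^2(\beta/2)$. Under Haar measure, $x$ is uniform on $[0,1]$. For each integer $m\in[L/4,L/2]$, the Jacobi polynomial formula [17] reads

$$D_n^{mm}=e^{-\mathrm im(\alpha+\gamma)}(1-x)^mP_{n-m}^{(0,2m)}(1-2x).$$

The polynomial

$$P(x)=P_\ell^{(0,2m)}(1-2x)={}_2F_1(-\ell,\ell+2m+1;1;x)=1-\Lambda x+\Lambda'x^2-\cdots$$

has $\Lambda=\ell(\ell+2m+1)$ and $\Lambda'=\Lambda(\Lambda-2m-2)/4$. Its zeros $0<x_1<\dots<x_\ell$ therefore satisfy $\sum x_j^{-1}=\Lambda$ and $\sum x_j^{-2}\ge\Lambda^2/2$. Since $\sum x_j^{-2}\le\Lambda/x_1$, we obtain the Euler–Rayleigh bound $x_1\le2/\Lambda\le4/(\ell L)$.

Let $v_m$ be the multiple of

$$e^{-\mathrm im(\alpha+\gamma)}(1-x)^m\,\frac{P(x)}{x-x_1}$$

with $\|v_m\|=1/4$. It is a combination of $D_m^{mm},\dots,D_{m+\ell-1}^{mm}$, hence a product field with at most $s_D$ nonzero coefficients. For the weight $(1-x)^{2m}$, the polynomial $P$ is orthogonal to $P/(x-x_1)$. This says that

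$$\int x|v_m|^2\,dg=x_1\|v_m\|^2\le\frac1{4\ell L}. \tag{12}$$

Let $\xi$ be Haar distributed, and put

$$w_{\xi,m}(g)=v_m(g\xi),\qquad p=\frac{10}{\delta^2\ell L},\qquad\mathcal B_\xi=\{g:x(g\xi)\le p\}.$$

For every $g$, the rotation $g\xi$ is Haar distributed. Hence $\Pr(g\in\mathcal B_\xi)\le p$ and $\mathbb E|w_{\xi,m}(g)|^2=1/16$, and Markov's inequality gives $\Pr(\|w_{\xi,m}\|_\Gamma>1)\le1/16$. By (12), the expectation outside $\mathcal B_\xi$ is at most $1/(4\ell Lp)=\delta^2/40$.

Fields with different $m$ are Haar-orthogonal. By (2), their distances on $\Gamma$ are at least $1/(2\sqrt\pi)>1/5$. Lemma 13, with $J\ge L/4-1$, completes the proof. $\blacksquare$

## V. Conclusion

In the setting of Definition 2, the measurement number for an unknown source and probe has order $L\min(k\nu,L)\ln L$. Up to $k\nu=L$, the product structure gives no polynomial saving over the on-grid bound of [1]. Beyond that point it caps the cost at $L^2\ln L$, one logarithm above the order of a classical scan with a known probe. In both regimes, leaving the Nyquist grid or using a nonconvex decoder saves at most a factor depending on the noise level.

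For one pattern serving all product fields, our bounds $L^2\ln L$ and $L^2\ln^3L$ do not match. We have not optimized the constants or the dependence on $\delta$, and the results do not show at which band-limits the savings begin in practice. Adaptive sampling, and patterns designed for one known probe, are outside the scope of the lower bounds.

## Appendix A: Proof of Lemma 4

Write $\omega(\beta)=\frac\pi2|\sin\beta|=\sum_j\omega_je^{\mathrm ij\beta}$, where $|\omega_j|\le C/(1+j^2)$. Let $\Pi$ be the orthogonal projection in $L_2(\mathbb T^3)$ onto the $\beta$-frequencies in $[-L,L]$, and put $\widetilde q=\Pi(\omega q)$.

The grid integrates products of two trigonometric polynomials of degree at most $L$ exactly. Hence $\langle h,\widetilde q\rangle_\Gamma=\langle h,q\rangle$. Also, $\|\widetilde q\|_\Gamma^2$ is at most the mean of $\omega^2|q|^2$ over $\mathbb T^3$, which is at most $\frac\pi2\|q\|^2$.

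Finally, $\Pi(e^{\mathrm ij\beta}q)=e^{\mathrm ij\beta}(q-q^{(j)})$, where $q^{(j)}$ consists of at most $|j|$ terms of the Fourier series of $q$ in $\beta$. The Cauchy–Schwarz and Bessel inequalities give $\|q^{(j)}\|_\infty\le\sqrt{|j|}\,\|q\|_\infty$. Therefore

$$\|\widetilde q\|_\infty\le\sum_j|\omega_j|\big(1+\sqrt{|j|}\big)\|q\|_\infty\le C\|q\|_\infty.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 5

For a function $f$ on $\Gamma$, put $N(f)=\|f\|_\Gamma+s^{-1/2}\|f\|_\infty$. Lemma 4 and (5) give $N(\widetilde q)\le C\|q\|$ for $q\in T$. Together with (2) and (6), they also give $N(f_0)\le C\sqrt s$. Define $r_g\in T$ by $h_T(g)=\langle h,r_g\rangle$. By (5), $\|r_g\|^2\le2s$.

Let $J=\lceil\log_2s\rceil+J_0$, with $J_0$ a large absolute constant, so that $J\le C\ln L$. Choose disjoint batches $\Omega_1,\dots,\Omega_J$ of the samples, of sizes

$$M_j=\Big\lfloor\frac M2\Big(2^{-j}+\frac1J\Big)\Big\rfloor\ge\frac M4\Big(2^{-j}+\frac1J\Big).$$

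Define recursively a functional $\mathcal E_j$, an element $q_j\in T$, and a function $f_j$ by

$$\mathcal E_j(h)=\langle h,f_{j-1}\rangle_\Gamma-\langle h,f_{j-1}\rangle_{\Omega_j},\qquad\langle h,q_j\rangle=\mathcal E_j(h_T),\qquad f_j=\widetilde{q_j}.$$

These relations telescope to

$$\langle h,f_0\rangle_\Gamma=\sum_{j=1}^J\langle h,f_{j-1}\rangle_{\Omega_j}+\sum_{j=1}^J\mathcal E_j(h_\perp)+\langle h_T,q_J\rangle. \tag{13}$$

Let $\mathbb E_j$ be expectation given the first $j-1$ batches. Up to sign, $q_j$ is the centered mean of $M_j$ independent copies of $f_{j-1}(g)r_g$. Thus

$$\mathbb E_j\|q_j\|^2\le2s\,N(f_{j-1})^2/M_j .$$

The ratio $M_j/s\ge M/(4Js)$ exceeds any given constant if the constant in the hypothesis on $M$ is large. Then $\mathbb E_j\|q_j\|$ and $\mathbb E_jN(f_j)$ are both at most $N(f_{j-1})/4$, and so

$$\mathbb E\|q_j\|\le C4^{-j}\sqrt s,\qquad\mathbb EN(f_j)\le C4^{-j}\sqrt s. \tag{14}$$

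By Cauchy–Schwarz, the first sum in (13) has modulus at most $X_1\|h\|_\Omega$, where

$$X_1=\sum_j\sqrt{M/M_j}\,\|f_{j-1}\|_{\Omega_j}.$$

Since $M/M_j\le2^{j+2}$ and $\mathbb E_j\|f_{j-1}\|_{\Omega_j}\le N(f_{j-1})$, we have $\mathbb EX_1\le C\sqrt s$.

Let $\mathbf D(g)=\bigoplus_nD_n(g)$, a unitary matrix of size $(L+1)^2$. Let $G_j$ be the difference between the means of $\overline{f_{j-1}(g)}\,\mathbf D(g)$ over $\Gamma$ and over $\Omega_j$. The second sum in (13) has modulus at most $X_2\|h_\perp\|_*$, where $X_2=\sum_j\|G_j\|_{\rm op}$. Theorem 3(a), with $V=N(f_{j-1})^2$ and $B=\sqrt s\,N(f_{j-1})$, gives

$$\mathbb E_j\|G_j\|_{\rm op}\le CN(f_{j-1})\Big(\sqrt{\frac{\ln L}{M_j}}+\frac{\sqrt s\ln L}{M_j}\Big)\le C2^jN(f_{j-1})\sqrt{\frac{\ln L}M}.$$

By (14), $\mathbb EX_2\le C\sqrt{s\ln L/M}$ and $\mathbb E\|q_J\|\le C4^{-J_0}$.

Choose $J_0$ large, and then the constant in the hypothesis on $M$ large. By Markov's inequality, with probability at least $0.95$,

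$$X_1\le C\sqrt s,\qquad X_2\le\tfrac14,\qquad\|q_J\|\le\tfrac18 .$$

For $q\in T$, (2) and (5) give $|q(g)|^2\le\pi s\|q\|_\Gamma^2$. Apply Theorem 3(b) to the quadratic form $q\mapsto|q(g)|^2$ on $(T,\langle\cdot,\cdot\rangle_\Gamma)$. With probability at least $0.95$, we have $\|q\|_\Gamma^2\le2\|q\|_\Omega^2$ for all $q\in T$. In that case,

$$\|h_T\|\le2\|h_T\|_\Omega\le2\|h\|_\Omega+2\|h_\perp\|_* .$$

Inserting these bounds into (13) proves the lemma. $\blacksquare$

## Appendix C: Proof of Lemma 7

By homogeneity it suffices to treat $\|h\|_*=1$, so that $|h|\le1$.

*A net.* We first show that, for $0<\tau\le1$, there is a set of at most $\exp(C\tau^{-2}\ln^2L)$ functions that approximates every such $h$ to within $\tau$, uniformly on $\Gamma$. With $\mathbf D$ as in Appendix B, let

$$H_{g,\zeta}=\begin{pmatrix}0&\zeta\mathbf D(g)\\ \overline\zeta\,\mathbf D(g)^H&0\end{pmatrix},\qquad g\in\Gamma,\quad\zeta\in\{\pm1,\pm\mathrm i\}.$$

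The block-diagonal coefficient matrix of $h$ is a convex combination of matrices $xz^H$ with unit vectors $x,z$. Let $\rho$ be the same combination of the projections onto the vectors $(z,x)/\sqrt2$. Then $\rho\succeq0$, $\operatorname{tr}\rho=1$, and $\operatorname{tr}(\rho H_{g,\zeta})=\operatorname{Re}(\zeta h(g))$.

Put $\lambda=\tau/4$, $Q_0=0$, and $\rho_t=e^{\lambda Q_t}/\operatorname{tr}e^{\lambda Q_t}$. As long as some $H=H_{g,\zeta}$ has $\operatorname{tr}((\rho-\rho_t)H)>\tau/2$, set $Q_{t+1}=Q_t+H$. The Golden–Thompson inequality and $e^{\lambda H}\preceq(1+\lambda^2)I+\lambda H$ give

$$\ln\operatorname{tr}e^{\lambda Q_{t+1}}-\ln\operatorname{tr}e^{\lambda Q_t}\le\lambda\operatorname{tr}(\rho_tH)+\lambda^2\le\lambda\operatorname{tr}(\rho H)-\lambda^2 .$$

Since $\ln\operatorname{tr}e^{\lambda Q_t}\ge\lambda\operatorname{tr}(\rho Q_t)$, the process stops within $\lambda^{-2}\ln(2(L+1)^2)$ steps. At that point $\operatorname{tr}(\rho_tH_{g,1})+\mathrm i\operatorname{tr}(\rho_tH_{g,-\mathrm i})$ is within $\tau$ of $h(g)$ for all $g\in\Gamma$. Each step has at most $4|\Gamma|$ choices, which proves the claim.

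*Level sets.* Let $P_\Gamma(E)$ and $P_\Omega(E)$ be the fractions of $\Gamma$ and $\Omega$ that lie in $E$. For fixed $E$ and $t>0$, the Chernoff bound gives

$$P_\Gamma(E)\le2P_\Omega(E)+8t/M$$

with probability at least $1-e^{-t}$. For $j\ge1$, apply this with $t=C4^j\ln^2L$ to all sets $E=\{|v|>\frac342^{-j}\}$, where $v$ ranges over the net of accuracy $2^{-j}/4$. The total failure probability is at most $\sum_j\exp(-4^j\ln^2L)\le L^{-\ln L}$.

If $v$ approximates $h$, then $\{|h|>2^{-j}\}\subset E\subset\{|h|>2^{-j-1}\}$. So, for all $h$ and $j$,

$$P_\Gamma(|h|>2^{-j})\le2P_\Omega(|h|>2^{-j-1})+C4^j\ln^2L/M .$$

For every $J\ge1$ we have the pointwise bounds

$$|h|^2\le4^{-J}+4\sum_{j=1}^J4^{-j}\mathbf 1_{|h|>2^{-j}},\qquad\sum_{j\ge1}4^{-j}\mathbf 1_{|h|>2^{-j-1}}\le\tfrac{16}3|h|^2 .$$

Together these give

$$\|h\|_\Gamma^2\le\tfrac{128}3\|h\|_\Omega^2+4^{-J}+CJ\ln^2L/M .$$

For $J=\lceil\log_4(128s)\rceil$ and $M\ge Cs\ln^3L$, the last two terms sum to at most $1/(64s)$. Taking square roots proves the lemma. $\blacksquare$

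## Appendix D: Proof of Lemma 14

We choose a phase that focuses the series at $Y(\beta_0)$. We then replace it by the sum of a source phase and a probe phase. The condition $k\nu\le L$ ensures that this replacement does not spoil the focus.

*The phase.* Put $\vartheta_u=\arccos u$, and consider the equation

$$Z(\phi)\,Y(\vartheta_u)\,Z(\theta)\,Y(-\vartheta_v)\,Z(\psi)=Y(\beta_0). \tag{15}$$

At $u=v=0$ its left side is $Z(\phi-\frac\pi2)Y(\theta)Z(\psi+\frac\pi2)$, which is a nonsingular Euler chart near $\theta=\pi/2$. The implicit function theorem gives smooth solutions $\phi,\theta,\psi$ on a neighborhood of the set $|u|,|v|,|\beta_0-\pi/2|\le c_1$, for some absolute $c_1\in(0,\pi/8]$. Put $c_0=c_1/16$.

Differentiate (15) with $\beta_0$ fixed. With $Q=Z(\phi)Y(\vartheta_u)Z(\theta)$, the angular velocity of the left side is

$$e_z\,d\phi+Z(\phi)e_y\,d\vartheta_u+Qe_z\,d\theta-Qe_y\,d\vartheta_v+QY(-\vartheta_v)e_z\,d\psi=0 .$$

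Its scalar product with $Qe_z=Z(\phi)Y(\vartheta_u)e_z$ gives $u\,d\phi+d\theta+v\,d\psi=0$. Therefore the function

$$S(n,\mu,m)=n\theta+\mu\phi+m\psi,\qquad u=\mu/n,\quad v=m/n,$$

has gradient $(\theta,\phi,\psi)$. It is homogeneous of degree one. Its derivatives of order $r$ are thus $O(L^{1-r})$ on the region $L/8\le n\le L$, $|\mu|,|m|\le2c_0L$. Here and below, estimates are uniform in $\beta_0$, $I$, and $K$.

*The field.* Write $I=\mu_0+\{1,\dots,\nu\}$ and $K=m_0+\{1,\dots,k\}$. Put

$$S^*(n,\mu,m)=S(n,\mu,m_0)+S(n,\mu_0,m)-S(n,\mu_0,m_0).$$

Then $S-S^*=\int_{\mu_0}^\mu\int_{m_0}^m\partial_\mu\partial_mS$. Since $k\nu\le L$, on the rectangle spanned by $I\times K$ we have

$$\begin{gathered}\partial_n^r(S-S^*)=O(k\nu L^{-1-r})=O(L^{-r}),\\ \partial_\mu(S-S^*)=O(k/L)=O(1/\nu),\qquad\partial_m(S-S^*)=O(\nu/L)=O(1/k).\end{gathered} \tag{16}$$

Fix a nonzero smooth function $\chi_0$ with compact support in $(\frac14,\frac34)$. Let $\tau_\nu(j)=\sin(\pi j/(\nu+1))$ for $1\le j\le\nu$, and let $\tau_\nu(j)=0$ at all other integers. For real $n$ and integer $\mu,m$, define

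$$\chi=\chi_0(n/L)\,\tau_\nu(\mu-\mu_0)\,\tau_k(m-m_0)\,e^{\mathrm i(S^*-S)} .$$

By (16), $\partial_n^r\chi=O(L^{-r})$ for each fixed $r$. A unit step in $\mu$ changes $\chi$ by $O(1/\nu)$, and a unit step in $m$ changes it by $O(1/k)$.

For an amplitude $\eta$ supported in the above region, put

$$W[\eta]=\sum_{n,\mu,m}\eta\,e^{\mathrm iS}\sqrt{2n+1}\,D_n^{\mu m},\qquad\text{so that}\quad\|W[\eta]\|^2=\sum_{n,\mu,m}|\eta|^2 .$$

For each $n$, the factor $e^{\mathrm iS^*}$ is a function of $\mu$ times a function of $m$. Hence $W[\chi]$ is a product field. Also $\|W[\chi]\|^2\ge cLk\nu$.

*Concentration.* For $j,j'\in\{-1,0,1\}$, the Clebsch–Gordan series [17, Ch. 4] is

$$D_1^{jj'}D_n^{\mu m}=\sum_{l=-1}^1\kappa_{jl}(n,\mu)\,\kappa_{j'l}(n,m)\,D_{n+l}^{\mu+j,\,m+j'},$$

where $\kappa_{jl}(n,m)=\langle n,m;1,j\,|\,n+l,m+j\rangle$. The explicit table of these coefficients [17, Ch. 8] shows that they are smooth functions of $(v,1/n)$, with $v=m/n$, for $|v|\le\frac12$ and $1/n$ near zero. With rows $j$ and columns $l$ ordered $1,0,-1$, their values at $1/n=0$ form the matrix

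$$\begin{pmatrix}\frac{1+v}2&-\varsigma&\frac{1-v}2\\ \varsigma&v&-\varsigma\\ \frac{1-v}2&\varsigma&\frac{1+v}2\end{pmatrix}=\big(d_1^{jl}(\vartheta_v)\big),\qquad\varsigma=\sqrt{\frac{1-v^2}2}.$$

Write $\mathbf x=(n,\mu,m)$ and $\mathbf x_l=\mathbf x-(l,j,j')$. Then $D_1^{jj'}W[\eta]$ has amplitude $\sum_lP_l(\mathbf x)\eta(\mathbf x_l)$, where

$$P_l(\mathbf x)=\sqrt{\frac{2n-2l+1}{2n+1}}\;\kappa_{jl}(n-l,\mu-j)\,\kappa_{j'l}(n-l,m-j')\,e^{\mathrm i(S(\mathbf x_l)-S(\mathbf x))}.$$

The phase difference is the integral of $\nabla S$ along a segment, and $\nabla S$ is homogeneous of degree zero. So $P_l$ is a smooth function of $(u,v,1/n)$. Its value at $1/n=0$ is

$$e^{-\mathrm ij\phi}\,d_1^{jl}(\vartheta_u)\,e^{-\mathrm il\theta}\,d_1^{lj'}(-\vartheta_v)\,e^{-\mathrm ij'\psi}.$$

By (15), these values sum over $l$ to $D_1^{jj'}(Y(\beta_0))$. Hence $\sum_lP_l=D_1^{jj'}(Y(\beta_0))+n^{-1}E(u,v,1/n)$ with $E$ smooth. It follows that

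$$\begin{gathered}\big(D_1^{jj'}-D_1^{jj'}(Y(\beta_0))\big)W[\eta]=W[\eta'],\\ \eta'(\mathbf x)=\sum_lP_l(\mathbf x)\big(\eta(\mathbf x_l)-\eta(\mathbf x)\big)+n^{-1}E\,\eta(\mathbf x).\end{gathered} \tag{17}$$

Take $\eta=\chi$. For $(j,j')=(1,0)$, formula (17) gives $\chi'=O(1/\nu)$. For $(0,1)$ it gives $\chi'=O(1/k)$. For $(0,0)$ only $n$ is shifted, and $\partial_n^r\chi'=O(L^{-1-r})$. A second application of (17) then gives an amplitude that is $O(L^{-2})$.

For large $L$, each of these amplitudes is supported on $O(Lk\nu)$ integer points of the region $L/8\le n\le L$, $|\mu|,|m|\le2c_0L$. The corresponding fields therefore lie in $\mathcal H$. Their norms are at most $C\|W[\chi]\|$ times $1/\nu$, $1/k$, and $L^{-2}$, respectively.

Finally,

$$D_1^{00}=\cos\beta,\qquad D_1^{10}=-\frac{e^{-\mathrm i\alpha}\sin\beta}{\sqrt2},\qquad D_1^{01}=\frac{e^{-\mathrm i\gamma}\sin\beta}{\sqrt2}.$$

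By (2), the field $w=W[\chi]/\|W[\chi]\|_\Gamma$ satisfies (10). It depends continuously on $\beta_0$ because $S$ does. $\blacksquare$
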